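# The Succinctness of Closure Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier certificates and ranking functions are functions of one state. Closure certificates, the functional form of transition invariants, are functions of two, and are used in the hope of obtaining smaller proofs. We determine how much the second state saves.

For systems and certificates given by Boolean circuits, every closure certificate can be replaced by a one-state certificate of polynomial size if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds for safety, for persistence, and already for termination of deterministic programs from all states. For safety and persistence, the same equivalence holds for continuous-space ReLU systems whose ReLU closure certificates tolerate a perturbation.

For semialgebraic templates the gap is unconditional. We give systems of dimension $O(n)$ with a quartic closure certificate for which every semialgebraic barrier certificate or ranking function needs exponentially many polynomials or exponential degree. For safety, this gap occurs even when the closure certificate is quadratic and has a sum-of-squares proof of degree four.

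## 1 Introduction

Deductive verification of a dynamical system starts by fixing a template, such as polynomials of a given degree or networks of a given size. A proof rule is useful only if the template contains a certificate for it. Two rules that prove the same properties may therefore differ greatly in practice. This paper compares the sizes of the certificates needed by the two standard kinds of rule.

**State Certificates.** A barrier certificate [21] describes an inductive set that excludes the unsafe states. A ranking function [10] decreases along transitions and so bounds the number of visits to a set. Together they verify $\omega$-regular specifications [7]. Each looks at one state at a time, so we call them *state certificates*.

**Closure Certificates.** Podelski and Rybalchenko [20] proposed to over-approximate the transitive closure of the transition relation instead. Murali, Trivedi and Zamani [17] represent such an over-approximation by a real function $\mathcal T(x,y)$, called a *closure certificate*. This doubles the number of variables.

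As evidence that the cost is worthwhile, they give for each $d$ a system with a linear closure certificate and no barrier certificate of degree $d$ [17, Theorem 3]. That system, however, lists $2d+2$ points, and interpolation gives it a barrier certificate of degree $2d+2$. The example leaves open whether a closure certificate is ever much smaller than *every* state certificate.

The following program contains our answer. Here $a$ and $b$ are two constant problem instances, and $V(a,i)$ says that $i$ solves $a$.

```
repeat forever
   for i = 0..N-1:  if V(a,i) then halt
   for i = 0..N-1:  if V(a,i) then w := "i solves a"
   for i = 0..N-1:  if V(b,i) then halt
   for i = 0..N-1:  if V(b,i) then w := "i solves b"
```

The program may start at any line and any value of $i$, provided that $w$ holds a true statement. It terminates, because $w$ names a point of the loop that cannot be passed. A closure certificate says exactly this, reading $w$ from its second argument.

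A ranking function cannot rely on $w$, because the program overwrites it. For each solvable pair $(a,b)$, it must commit to cutting the loop at $a$ or at $b$, consistently for both values of $w$. We show that a few such commitments suffice to decide which instances are solvable.

**Contributions.**

1. For Boolean circuits, the cost of turning a closure certificate into a state certificate is polynomially related to the circuit complexity of satisfiability (Theorems 1 and 3). It is therefore polynomial exactly when $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 4). In particular, inductive transition invariants are superpolynomially more succinct than ranking functions unless the polynomial hierarchy collapses.
2. The same equivalence holds for ReLU dynamics on a cube and ReLU certificates of any depth, when the closure certificate tolerates a perturbation (Theorem 5).
3. For semialgebraic state certificates, and for ReLU networks of bounded depth, there is an unconditional exponential gap (Theorem 2). For the proof rules of [17], the semialgebraic gap is at most exponential in a polynomial of the dimension (Theorem 6).
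4. The sum-of-squares (SOS) relaxation of [17] with multiplier $1$ keeps an exponential advantage for safety (Theorem 8). For persistence from all states, it can lose that advantage entirely (Theorem 7).

Throughout, a state certificate is a function on the given state set, without added history variables. We measure the size of certificates, not the time needed to check them.

**Related works.** Closure certificates have been extended to neural templates [18], controller synthesis [16] and vector templates [19]. Transition invariants and ranking functions have been compared by ordinal height [5] and experimentally [9].

The closest size comparison that we know is by Ben-Amram and Lee [3]. They prove exponential lower bounds for ranking expressions of a prescribed form for size-change programs. Relative to an oracle, Chiari and Krajíček [8] separate descent in a partial order from numerical descent in bounded arithmetic. Zhao, Zhao and Gan [23] prove exponential degree bounds for polynomial and rational Lyapunov functions. We know of no earlier characterization for ranking functions of unrestricted form.

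We borrow four techniques:

- The covering argument in Theorem 1 adapts the tournament arguments for selective sets [14, 11].
- Lemma 3 uses the learning algorithm of Bshouty et al. [6]. What we add is that a suitable transcript of that algorithm is a ranking function.
- Counting oscillations on a line is a standard way to bound degree and depth [17, 22].
- Medians of shifted networks are used in approximation theory [15].

## 2 Preliminaries

We write $[N]=\{0,\dots,N-1\}$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_F$ is the indicator function of $F$.

### 2.1 Discrete-time Dynamical System

A system is a tuple $(\mathcal X,\mathcal X_0,f)$ with state set $\mathcal X$, initial set $\mathcal X_0\subseteq\mathcal X$ and transition relation $f\subseteq\mathcal X\times\mathcal X$. We write $x\to x'$ for $x'\in f(x)$, and $\to^+$ for the transitive closure. A state without a successor halts. The system is *deterministic* if every state has at most one successor.

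### 2.2 Specifications and Certificates

*Safety* asks that no run from $\mathcal X_0$ reaches a set $\mathcal X_u$, which we always assume to be disjoint from $\mathcal X_0$. *Persistence* asks that every run from $\mathcal X_0$ visits a set $F$ finitely often. *Termination* is persistence with $\mathcal X_0=F=\mathcal X$.

**Definition 2.1 (State Certificate).** Let $\mathcal B:\mathcal X\to\mathbb R$ satisfy
$$\mathcal B\le 0\text{ on }\mathcal X_0,\qquad \mathcal B(x)\le0\implies\mathcal B(x')\le0\quad\text{for all }x\to x'.\tag{1}$$
A state certificate for safety, or *barrier certificate*, is such a $\mathcal B$ that is positive on $\mathcal X_u$. A state certificate for persistence is such a $\mathcal B$ together with a *ranking function* $\rho:\mathcal X\to\mathbb R_{\ge0}$ satisfying
$$\mathcal B(x)\le 0\implies\rho(x')\le\rho(x)-\mathbf 1_F(x')\quad\text{for all }x\to x'.\tag{2}$$

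When $\mathcal X_0=\mathcal X$, our lower bounds apply to a more general object. A *ranking preorder* is a preorder $\succeq$ on $\mathcal X$ such that every transition $x\to x'$ has $x\succeq x'$, and also $x'\not\succeq x$ if $x'\in F$. A ranking function gives one by comparing values.

**Definition 2.2 (Closure Certificate).** Let $\mathcal T:\mathcal X\times\mathcal X\to\mathbb R$ be bounded. Suppose that for all $x\to x'$ and all $y\in\mathcal X$,
$$\mathcal T(x,x')\ge0,\tag{3}$$
$$\mathcal T(x',y)\ge0\implies\mathcal T(x,y)\ge0.\tag{4}$$
Then $\mathcal T$ is a closure certificate for safety if, for some $\xi>0$,
$$\mathcal T\le-\xi\quad\text{on }\mathcal X_0\times\mathcal X_u.\tag{5}$$
It is a closure certificate for persistence if one of the next two conditions holds. The *potential condition* of [17] asks for $\xi>0$ such that, for all $x_0\in\mathcal X_0$ and $y,y'\in F$,
$$\mathcal T(x_0,y)\ge0\ \wedge\ \mathcal T(y,y')\ge0\implies\mathcal T(x_0,y')\le\mathcal T(x_0,y)-\xi.\tag{6}$$
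The *disjunctive condition* of [20] asks that
$$\{(y,y')\in F^2:\ \mathcal T(y,y')\ge0\text{ and }\mathcal T(x_0,y)\ge0\text{ for some }x_0\in\mathcal X_0\}\tag{7}$$
be a finite union of well-founded relations.

Put $D(x)=\{y\in\mathcal X:\mathcal T(x,y)\ge0\}$. Conditions (3) and (4) say that
$$x\to x'\implies D(x')\cup\{x'\}\subseteq D(x).\tag{8}$$
Taking $y'=y$ in either persistence condition gives
$$x_0\in\mathcal X_0,\ y\in D(x_0)\cap F\implies y\notin D(y).\tag{9}$$
On finite systems, (9) expresses the absence of lassos, as in liveness-to-safety reductions [4].

### 2.3 Templates

**Circuits.** A *Boolean instance* consists of a system with $\mathcal X\subseteq\{0,1\}^n$, a specification, and an integer-valued closure certificate. All the sets, the relation $f$ and the function $\mathcal T$ are given by Boolean circuits. Size counts inputs, gates and outputs.

Let $\operatorname{sat}(m)$ be the least size of a circuit that decides satisfiability of circuits encoded by $m$ bits, in an encoding that allows padding. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$ holds exactly when $\operatorname{sat}$ is polynomially bounded. This inclusion would collapse the polynomial hierarchy [13].

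**Semialgebraic sets.** The *complexity* of a semialgebraic set is the least $\Delta\ge2$ such that the set is a Boolean combination of sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$. The complexity of a function is that of its graph. We use two facts from [1, Chapters 7 and 14].

- A subset of $\mathbb R^3$ of complexity $\Delta$ has $O(\Delta^6)$ connected components.
- Consider a formula with $O(n)$ variables and a bounded number of quantifier blocks, built from boundedly many sets of complexity at most $\Delta$. It defines a set of complexity $\Delta^{n^{O(1)}}$.

## 3 Separating Closure Certificates from State Certificates

### 3.1 The Ring System

Fix a parameter set $P\subseteq\mathbb R^m$ and a relation $V\subseteq P\times[N]$. Assume that
$$S=\{a\in P: V(a,i)\text{ for some }i\}$$
is finite and nonempty. Call $a\in P$ *clear* if its distance from $S$ is at least $1/4$.

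Let $L=4N$, and arrange the positions $[L]$ in a ring. For $z=(a,b)\in P^2$, the *witness positions* of $z$ are
$$\{i: V(a,i)\}\ \cup\ \{2N+i: V(b,i)\}.$$
A position is *blocked* for $z$ if it is a witness position of some $\tilde z\in P^2$ with $\|z-\tilde z\|<1/4$.

**Definition 3.1 (Ring System).** The states are the triples $(z,t,w)$ with $z\in P^2$, $t\in[L]$, and $w$ a witness position of $z$. If $t$ is blocked for $z$, the state halts. Otherwise its unique successor is $(z,\,(t+1)\bmod L,\,w')$. Here $w'=t-N$ if $t-N$ is a witness position of $z$, and $w'=w$ otherwise.

We consider three specifications.

- **(S)** Safety, with $\mathcal X_0=\{t=0\}$ and $\mathcal X_u=\{t=2N,\ w<N\}$.
- **(P)** Persistence, with $\mathcal X_0=\mathcal X$ and $F=\{t=0\}$.
- **(T)** Termination.

### 3.2 A Closure Certificate for the Ring

One polynomial, which does not depend on $V$, proves all three. For $x=(z,t,w)$ and $y=(\tilde z,\tilde t,\tilde w)$, put
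$$u=2(t-\tilde w)-1,\qquad v=2(\tilde t-\tilde w)-1,$$
and define
$$\mathcal T(x,y)=4L^2\,uv(v-u)-u^2\big(1+512L^5\|z-\tilde z\|^2\big).\tag{10}$$

**Lemma 1 (Quartic Closure Certificate).** *The polynomial (10) is a closure certificate for (S), for (P) with the potential condition, and for (T) with the disjunctive condition.*

*Proof.* The numbers $u$ and $v$ are odd integers, and $|u|,|v|,|v-u|<2L$. Put $h(r)=1/(2(r-\tilde w)-1)$ for $r\in[L]$. This function is negative and decreasing for $r\le\tilde w$, and positive and decreasing for $r>\tilde w$. Hence
$$h\big((r+1)\bmod L\big)<h(r)\quad\text{for all }r\ne\tilde w.\tag{11}$$
Since $uv(v-u)=u^2v^2\big(h(t)-h(\tilde t)\big)$, we have
$$\mathcal T(x,y)\ge0\iff h(t)\ge h(\tilde t)+\frac{1+512L^5\|z-\tilde z\|^2}{4L^2v^2}.\tag{12}$$

For (3), let $x\to y$. Then $\tilde z=z$. The position $\tilde w$ is blocked for $z$ and $t$ is not, so $t\ne\tilde w$. By (11), the integer $uv(v-u)$ is positive. Thus $\mathcal T(x,y)\ge4L^2-u^2>0$.

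For (4), let $x\to x'$ and $\mathcal T(x',y)\ge0$. The first term of (10) is always less than $32L^5$, and an odd square is at least $1$. So $\|z-\tilde z\|<1/4$, and $\tilde w$ is blocked for $z$. Since $x$ does not halt, $t\neq\tilde w$. By (11), replacing $x'$ by $x$ increases the left side of the inequality in (12). The right side is unchanged, so $\mathcal T(x,y)\ge0$.

Finally, $\mathcal T(x,y)\le-1$ whenever $h(t)\le h(\tilde t)$. In (S), a pair in $\mathcal X_0\times\mathcal X_u$ has $h(t)<0<h(\tilde t)$, which gives (5). In (P), a pair in $F^2$ has $t=\tilde t$, so the premise of (6) is false. In (T), the relation (7) is covered by the two well-founded relations $t<\tilde t$ and $t>\tilde t$. ∎

### 3.3 State Certificates for the Ring

For $a\in S$, let $\ell(a)$ be the largest $i$ with $V(a,i)$. Define the states
$$p_k(a,b)=\begin{cases}\big((a,b),\ kN,\ 2N+\ell(b)\big)&\text{for }k=0,1,\quad a\in P,\ b\in S,\\[2pt] \big((a,b),\ kN,\ \ell(a)\big)&\text{for }k=2,3,\quad a\in S,\ b\in P.\end{cases}$$
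Writing down $p_0$ and $p_1$ needs no solution of $a$. Writing down $p_2$ and $p_3$ needs no solution of $b$.

Let $\succeq$ be a ranking preorder for (P). Every ranking preorder for (T) is one. We say that $(a,b)$ *passes the first test* if $p_0(a,b)\succeq p_1(a,b)$. It *passes the second test* if $p_2(a,b)\succeq p_3(a,b)$.

**Lemma 2 (Two Tests).**

1. *If $a$ is clear and $b\in S$, then $(a,b)$ passes the first test. If $a\in S$ and $b$ is clear, then $(a,b)$ passes the second.*
2. *No pair in $S\times S$ passes both tests.*
3. *Let $\mathcal B$ be a barrier certificate for (S), and let $b\in S$. Then $\mathcal B(p_1(a,b))\le0$ if $a$ is clear, and $\mathcal B(p_1(a,b))>0$ if $a\in S$.*

*Proof.* The system can halt only in the first and third quarters of the ring. It can change $w$ only in the second and fourth.

If $a$ is clear, no position of the first quarter is blocked, so $p_0\to^+p_1$. Likewise $p_2\to^+p_3$ if $b$ is clear. This proves part 1.

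Let $a,b\in S$. Crossing the second quarter leaves $w=\ell(a)$, and crossing the fourth leaves $w=2N+\ell(b)$. So $p_1\to^+p_2$ and $p_3\to^+p_0$. Let $x\to p_0$ be the last transition of the latter run. If both tests are passed, then
$$p_0\succeq p_1\succeq p_2\succeq p_3\succeq x.$$
This is impossible because $p_0\in F$, which proves part 2.

In (S), we have $p_0\in\mathcal X_0$ and $p_2\in\mathcal X_u$. So $p_1$ is reachable when $a$ is clear, and $p_1$ reaches $\mathcal X_u$ when $a\in S$. This proves part 3. ∎

We now choose $V$ in two ways.

**Theorem 1 (State Certificates Decide Satisfiability).** *For every large $m$ there is a deterministic system for which (S), (P) and (T) are Boolean instances of size $m^{O(1)}$, while every state certificate for any of them has circuit size $\Omega(\operatorname{sat}(m)/m)$. The same bound holds for circuits that decide a ranking preorder for (P) or (T).*

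*Proof.* Take $P=\{0,1\}^m$ and $N=2^m$. Let $V(a,i)$ say that $a$ encodes a circuit satisfied by the assignment $i$. Then $S$ is the set of satisfiable circuits, and every other $a$ is clear. The blocked positions are exactly the witness positions. With $t$ and $w$ written in binary, the system and (10) have circuits of size $m^{O(1)}$.

For (S), fix $b\in S$ and $\ell(b)$. By Lemma 2(3), the sign of $\mathcal B(p_1(a,b))$ decides whether $a\in S$.

For (P) and (T), start with $A=B=S$. Repeat the following step while both sets are nonempty. By Lemma 2(2), one of the two tests fails on at least half of $A\times B$.

- If it is the first, some $b\in B$ makes it fail for at least half of the $a\in A$. Record this $b$ and delete those $a$ from $A$.
- Otherwise, some $a\in A$ makes the second test fail for at least half of the $b\in B$. Record this $a$ and delete those $b$ from $B$.

Each set is empty after at most $m+1$ such deletions, so the process stops. Suppose that $A$ becomes empty, and let $b_1,\dots,b_r$ be the recorded values of $b$, where $r\le m+1$. Then for every $a\in\{0,1\}^m$,
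$$a\in S\iff(a,b_j)\text{ fails the first test for some }j.$$
The forward direction holds because $a$ was deleted. The backward direction is Lemma 2(1).

Hardwire the $b_j$ and $\ell(b_j)$. This gives a circuit for $S$ made of $r$ copies of a circuit for $\succeq$. If instead $B$ becomes empty, use the second test in the same way. Finally, a circuit for $\rho$ gives a circuit for $\succeq$ of proportional size. ∎

**Theorem 2 (Exponential Gap).** *For every $n\ge1$ there is a deterministic system with a compact state set in $\mathbb R^{2n+6}$, described by $O(n)$ polynomials of degree at most two with $O(n)$-bit coefficients, that has a quartic closure certificate for (S), (P) and (T). Let $g$ be any barrier certificate for (S), or any ranking function for (P) or (T).*

1. *If $g$ is a polynomial, its degree is at least $2^{n-1}$.*
2. *If $g$ is a ReLU network with real weights and $k$ hidden layers of width at most $W$, then $(W+1)^k\ge2^{n-2}$.*
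3. *If $g$ is semialgebraic, its complexity is $2^{\Omega(n)}$. So is the complexity of every semialgebraic ranking preorder for (P) or (T).*

*Proof.* Take $N=2^n$ and the real interval $P=[0,N]$. Let $V(a,i)$ mean $a=i$. Represent $t$ and $w$ by $n+2$ binary digits each, constrained by equations $\beta^2=\beta$. The rest of Definition 3.1 is a fixed Boolean combination of linear inequalities. Lemma 1 supplies the closure certificate.

Here $S=[N]$, and every half-integer in $P$ is clear. By Lemma 2(2), one test fails on at least half of $S\times S$. If it is the first, fix $b\in S$ for which it fails for at least $N/2$ values $a\in S$, and let $c=a$ vary over $P$. Otherwise fix $a$ in the same way and let $c=b$ vary. In both cases the test is passed on a set
$$E=\{c\in P:\ p(c)\succeq q(c)\},$$
where $p,q:P\to\mathcal X$ are affine maps. For a barrier certificate, take instead $p(c)=p_1(c,0)$ and $E=\{c\in P: g(p(c))\le0\}$.

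By Lemma 2, the set $E$ contains every half-integer in $P$ and omits at least $N/2$ integers $i\in[N]$. So $E$ has at least $N/2$ connected components. For a function $g$ we have $E=\{\varphi\ge0\}$, where $\varphi=g\circ p-g\circ q$ or $\varphi=-g\circ p$.

For part 1, the polynomial $\varphi$ is nonzero. It has a root in $(i,i+\tfrac12]$ for every omitted $i$.

For part 2, restrict the network to a line. Each hidden layer splits each affine piece into at most $W+1$ pieces. So $\varphi$ has at most $2(W+1)^k$ affine pieces, and each meets at most one component of $E$.

For part 3, let $\Delta$ be the complexity. In each case $E$ is the projection of a subset of $\mathbb R^3$ of complexity $O(\Delta)$. For a ranking function, this subset is
$$\{(c,r,r'):\ c\in P,\ r=g(p(c)),\ r'=g(q(c)),\ r\ge r'\}.$$
The other cases need fewer variables. Projection does not increase the number of components, so $N/2=O(\Delta^6)$. ∎

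## 4 Synthesizing State Certificates from Closure Certificates

This section proves the corresponding upper bounds.

### 4.1 SAT-based Approach

On a finite system, (8) and (9) make $|D(x)|$ a ranking function on the reachable states. Computing it is a $\#\mathsf P$ problem, which is not known to reduce to satisfiability. The next lemma avoids counting. It uses circuits with *SAT gates*, which decide whether their input encodes a satisfiable circuit. The input wires of these gates count towards size.

We need the following result [12, 2]. There is a probabilistic polynomial-time algorithm with a SAT oracle whose output, on a satisfiable circuit, is within total variation distance $1/8$ of a uniformly random satisfying assignment.

**Lemma 3 (Ranking by Halving).** *Let $C(x,y)$ be a circuit of size $s$, with $x,y\in\{0,1\}^n$, and put $D(x)=\{y:C(x,y)=1\}$. There is a function $\rho:\{0,1\}^n\to\mathbb N$, computed by a circuit with SAT gates of size $s^{O(1)}$, such that $D(x')\subseteq D(x)$ implies $\rho(x')\le\rho(x)$. The inequality is strict whenever the inclusion is.*

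*Proof.* A *sample* $\sigma$ is a list of at most $3n$ pairs $(y,e)\in\{0,1\}^n\times\{0,1\}$. Let $Z_\sigma$ be the set of $z\in\{0,1\}^n$ with $C(z,y)=e$ for all $(y,e)\in\sigma$.

We first construct, for every sample with $Z_\sigma\neq\emptyset$, a set $H_\sigma\subseteq\{0,1\}^n$ such that
$$\big|\{z\in Z_\sigma:\ C(z,y)\ne\mathbf 1_{H_\sigma}(y)\}\big|\le\tfrac34|Z_\sigma|\quad\text{for all }y.\tag{13}$$
Run the sampler independently an odd number $k$ of times on the circuit for $Z_\sigma$, obtaining $z_1,\dots,z_k$. Put $y\in H_\sigma$ if most of the values $C(z_j,y)$ equal $1$.

Condition (13) can fail at $y$ only if more than $3/4$ of $Z_\sigma$ share a value at $y$ and the vote returns the other value. Each $z_j$ then has the shared value with probability at least $5/8$. By Hoeffding's inequality, the failure probability is at most $\exp(-k/32)$.

There are $2^{O(n^2)}$ pairs $(\sigma,y)$. So for some $k=O(n^2)$, a single choice of random bits works for all of them. Hardwire these bits. A circuit for $H_\sigma$ can now be computed from $\sigma$ in polynomial time with a SAT oracle.

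Identify strings with integers, and let $\max\emptyset=-1$. On input $x$, start with the empty sample and perform $3n$ rounds. In each round, compute
$$\alpha=\max\big(D(x)\setminus H_\sigma\big),\qquad\beta=\max\big(H_\sigma\setminus D(x)\big)$$
by binary search with SAT queries, and write down $(\alpha,-\beta)$. If $\alpha\ge0$, append $(\alpha,1)$ to $\sigma$. Otherwise, if $\beta\ge0$, append $(\beta,0)$.

The transcript consists of $6n$ integers in $[-2^n,2^n]$. Add $2^n$ to each, and read them as the digits of $\rho(x)$ in base $2^{n+2}$, most significant first.

Throughout, $x\in Z_\sigma$. By (13), each appended pair multiplies $|Z_\sigma|$ by at most $3/4$. Since $2^n(3/4)^{3n}<1$, some round appends nothing. In that round $\alpha=\beta=-1$, which means that $D(x)=H_\sigma$.

Now let $D(x')\subseteq D(x)$. As long as the two transcripts agree, the two computations have the same $\sigma$ and hence the same $H_\sigma$. For a fixed $H_\sigma$, both $\alpha$ and $-\beta$ are monotone under inclusion. So if the transcripts differ, the first differing entry is smaller for $x'$, and $\rho(x')<\rho(x)$. If they do not differ, the round that appends nothing shows that $D(x')=H_\sigma=D(x)$. ∎

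**Theorem 3 (Satisfiability Suffices).** *There is a constant $c$ such that every Boolean instance of size $s$ has a state certificate of circuit size at most $s^c\operatorname{sat}(s^c)$.*

*Proof.* For safety, put $\mathcal B(x)=1$ if $D(x)\cup\{x\}$ meets $\mathcal X_u$, and $\mathcal B(x)=0$ otherwise. By (8), $\mathcal B$ does not increase along any transition. It equals $1$ on $\mathcal X_u$. It vanishes on $\mathcal X_0$ by (5) and the disjointness of $\mathcal X_0$ and $\mathcal X_u$.

For persistence, put $\mathcal B(x)=1$ if some $y\in D(x)\cap F$ has $y\in D(y)$, and $\mathcal B(x)=0$ otherwise. Again $\mathcal B$ does not increase, and it vanishes on $\mathcal X_0$ by (9).

Take $\rho$ from Lemma 3, applied to the circuit that tests whether $y\in\mathcal X$ and $\mathcal T(x,y)\ge0$. By (8), $\rho$ does not increase along any transition. Moreover,
$$x\to x'\ \text{ and }\ x'\notin D(x')\implies\rho(x')\le\rho(x)-1,\tag{14}$$
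because then $x'\in D(x)\setminus D(x')$. If $\mathcal B(x)=0$ and $x\to x'\in F$, the premise of (14) holds. This proves (2).

Each $\mathcal B$ needs one SAT gate. Replacing all SAT gates by optimal circuits gives the bound. ∎

**Theorem 4 (Succinctness of Closure Certificates).** *The following are equivalent.*

1. *$\mathsf{NP}\subseteq\mathsf{P/poly}$.*
2. *Every Boolean instance of size $s$ has a state certificate of circuit size $s^{O(1)}$.*
3. *Statement 2 holds for safety of deterministic systems.*
4. *Statement 2 holds for persistence of deterministic systems with $\mathcal X_0=\mathcal X$, under the potential condition.*
5. *Statement 2 holds for termination of deterministic systems, under the disjunctive condition.*

*Proof.* Statement 1 implies statement 2 by Theorem 3. Statements 3, 4 and 5 are special cases of statement 2. By Theorem 1 and Lemma 1, each of them makes $\operatorname{sat}$ polynomially bounded. ∎

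For circuits, conversion in the opposite direction is always cheap. For safety this is [17, Theorem 4]. For persistence, given $(\mathcal B,\rho)$, put
$$\mathcal T(x,y)=\begin{cases}0&\text{if }\mathcal B(x)>0,\\ \rho(y)&\text{if }\mathcal B(x)\le0,\ \mathcal B(y)\le0\text{ and }\rho(y)\le\rho(x)-\mathbf 1_F(y),\\ -1&\text{otherwise.}\end{cases}$$
Conditions (3), (4) and (6) follow directly from (1) and (2), with $\xi=1$.

### 4.2 Neural Certificates for Continuous-space Systems

A *neural instance* has $\mathcal X=[0,1]^n$, a map $f:\mathcal X\to\mathcal X$, the initial set $\{g_0\ge0\}$, and the set $\{g_1\ge0\}$ as $\mathcal X_u$ or $F$. It also includes a rational $\varepsilon>0$ and a closure certificate $\mathcal T$ for the *perturbed system*. The perturbed system has the transitions $\|x'-f(x)\|_\infty\le\varepsilon$ and the sets $\{g_0\ge-\varepsilon\}$ and $\{g_1\ge-\varepsilon\}$.

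The functions $f,g_0,g_1,\mathcal T$ are ReLU networks of any depth with rational weights. Size is total bit length, so $\varepsilon$ may be exponentially small.

**Theorem 5 (Succinctness of Neural Closure Certificates).** *Every neural instance of size $s$ has a state certificate given by rational ReLU networks of size $s^{O(1)}$ if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. The equivalence also holds for safety alone, and for persistence with $\mathcal X_0=\mathcal X$ alone.*

*Proof.* Rational ReLU networks can be evaluated exactly in polynomial time. Conversely, they simulate Boolean gates by $\min$, $\max$ and $r\mapsto1-r$.

*Sufficiency.* Assume $\mathsf{NP}\subseteq\mathsf{P/poly}$. Let $\Lambda\le2^{s^{O(1)}}$ be a Lipschitz bound for $f,g_0,g_1$ in the maximum norm. Choose $\eta=2^{-k}\le\varepsilon/(\Lambda+1)$ with $k=s^{O(1)}$. Restrict the perturbed system to the grid $\mathcal X\cap\eta\mathbb Z^n$. After clearing denominators, this is a Boolean instance of polynomial size. Let $\mathcal B$ and $\rho$ be the circuits built for it in Theorem 3. Call a grid point *near* $x$ if it is within $\eta$ of $x$ in the maximum norm.

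We claim that every integer-valued circuit $G$ on the grid has a network $\hat G$ of polynomial size such that $\hat G(x)$ lies between the least and greatest values of $G$ near $x$.

For $j=0,\dots,2n$, put $r_{ij}=x_i/\eta+j/(2n+1)$. The point $(\eta\lfloor r_{ij}\rfloor)_i$ is near $x$. Successive comparisons by steep ramps compute the binary digits of $\lfloor r_{ij}\rfloor$ exactly, unless $r_{ij}$ is at distance less than $1/(4n+2)$ from an integer. For each $i$, this exception occurs for at most one $j$. Feed the digits into $2n+1$ copies of $G$, one for each $j$. At most $n$ copies are affected, so the median output lies between two exact outputs. A sorting network computes the median, which proves the claim.

Let $\gamma$ be near $x$ and $\gamma'$ be near $f(x)$. Then $\|\gamma'-f(\gamma)\|_\infty\le(\Lambda+1)\eta\le\varepsilon$, so $\gamma\to\gamma'$. The functions $\mathcal B$ and $\rho$ do not increase along any grid transition. Hence $\hat{\mathcal B}$ and $\hat\rho$ do not increase under $f$.

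Also, $g_i(x)\ge0$ implies $g_i(\gamma)\ge-\varepsilon$. So $\hat{\mathcal B}=0$ on $\mathcal X_0$ and, for safety, $\hat{\mathcal B}=1$ on $\mathcal X_u$.

For persistence, suppose that $\hat{\mathcal B}(x)\le0$ and $f(x)\in F$. Some $\gamma$ near $x$ has $\mathcal B(\gamma)=0$, so every $\gamma'$ near $f(x)$ has $\gamma'\notin D(\gamma')$. Applying (14) to all pairs of near points gives $\hat\rho(f(x))\le\hat\rho(x)-1$.

*Necessity.* We embed the Boolean ring system of Theorem 1, whose states lie in some $\{0,1\}^n$, into the cube $[0,1]^{n+1}$.

Let $\delta(x)=\max_i\min(x_i,1-x_i)$. When $\delta(x)\le1/4$, let $\bar x$ be the nearest vertex. Clipping each $2x_i-\tfrac12$ to $[0,1]$ computes $\bar x$. So every circuit gives a network with outputs in $[0,1]$ that evaluates it at $\bar x$ whenever $\delta(x)\le1/4$. Take such networks for the following circuits:

- $\mathrm{bad}$, which tests that a string is not a state;
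- $\mathrm{stop}$, which tests that a state halts;
- $\mathrm{next}$, which returns the successor;
- $\mathrm{neg}$, which tests $\mathcal T<0$ on a pair.

For points $p=(x,\lambda)$ and $q=(y,\lambda')$ of the cube, define
$$e(p)=\max\{\delta(x),\ \lambda,\ \mathrm{bad}(x)\},$$
$$\hat f(p)=\big(\mathrm{next}(x),\ \min\{1,\ 4\max\{e(p),\mathrm{stop}(x)\}\}\big),$$
$$\hat{\mathcal T}(p,q)=\max\big\{e(q)-\tfrac14,\ \min\{\tfrac14-e(p),\ -\mathrm{neg}(x,y)\}\big\}.$$
Take $\varepsilon=1/8$, and call $p$ *live* if $e(p)\le1/4$. A live point rounds to a ring state.

Suppose that a perturbed successor $p'$ of $p$ is live. Then the last coordinate of $\hat f(p)$ is at most $3/8$. So $p$ is live, its ring state does not halt, and $p'$ rounds to the successor of that state.

If $e(q)\ge1/4$, then $\hat{\mathcal T}(p,q)\ge0$ for all $p$. Otherwise $\hat{\mathcal T}(p,q)\ge0$ exactly when $p$ is live and $\mathcal T(\bar x,\bar y)\ge0$. Thus (3) and (4) pass from $\mathcal T$ to $\hat{\mathcal T}$.

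Describe a set $Y$ of ring states by $g=-\max\{e,\mathrm{out}_Y\}$, where $\mathrm{out}_Y$ is the network for non-membership in $Y$. Then $\{g\ge0\}=Y\times\{0\}$. Every point with $g\ge-\varepsilon$ has $e\le1/8$ and rounds into $Y$. For the initial set of (P), use $g_0=0$ instead.

By the proof of Lemma 1, $\hat{\mathcal T}\le-1/8$ on the perturbed $\mathcal X_0\times\mathcal X_u$ in (S), and on the perturbed $F\times F$ in (P). So both are neural instances of size $m^{O(1)}$.

On non-halting ring states with $\lambda=0$, the map $\hat f$ agrees with the ring system. A neural state certificate therefore restricts to a state certificate for the ring. Theorem 1 completes the proof. ∎

### 4.3 Quantifier Elimination based Approach

For the rules of [17], the gap in Theorem 2 cannot be doubly exponential.

**Theorem 6 (Exponential Overhead Suffices).** *Let $\mathcal X\subseteq\mathbb R^n$, and let $\mathcal T$ be a closure certificate satisfying (5) or (6). Suppose that $\mathcal X$, $\mathcal X_0$, the set $\mathcal X_u$ or $F$, and $\mathcal T$ are semialgebraic of complexity at most $\Delta$. Then there is a state certificate of complexity $\Delta^{n^{O(1)}}$.*

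*Proof.* For safety, use the function $\mathcal B$ from Theorem 3.

For persistence, put $J(x)=\{x_0\in\mathcal X_0:D(x)\subseteq D(x_0)\}$. By (8), $x\to x'$ implies $J(x)\subseteq J(x')$. Let $\mathcal B(x)=0$ if $J(x)\ne\emptyset$, and $\mathcal B(x)=1$ otherwise. Then (1) holds. Define
$$\rho_{x_0}(x)=\sup\big(\{0\}\cup\{1+\mathcal T(x_0,y)/\xi:\ y\in F\cap D(x)\}\big),\qquad\rho(x)=\inf_{x_0\in J(x)}\rho_{x_0}(x),$$
with $\rho(x)=0$ when $J(x)=\emptyset$.

Let $x\to x'$ and $x_0\in J(x)$. By (8), $\rho_{x_0}(x')\le\rho_{x_0}(x)$. If $x'\in F$, then $x'\in D(x)\subseteq D(x_0)$, and (6) gives
$$\rho_{x_0}(x')\le\mathcal T(x_0,x')/\xi\le\rho_{x_0}(x)-1.$$
Taking infima proves (2).

The graphs of all these functions are defined by formulas with $O(n)$ variables and a bounded number of quantifier blocks. The bound follows from Section 2.3. ∎

## 5 Consequences for Existing Approaches

**LTL specifications.** A closure certificate for an LTL formula is a persistence certificate for the product of the system with a Büchi automaton [17]. Theorems 3 and 4 therefore extend to these certificates, with the automaton counted in the size of the instance.

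**Richer state certificates.** The maximum of the components of a vector barrier certificate, as defined in [19], is a barrier certificate. Lexicographic, multiset and ordinal-valued rankings all induce ranking preorders. Theorem 1 and Theorem 2(3) thus bound the size of these barriers and of the comparisons between such ranks.

They also apply to a closure certificate for (P) or (T) whose relation $\{\mathcal T\ge0\}$ is transitive. By (3) and (9), the reflexive closure of that relation is a ranking preorder. Requiring transitivity in place of (4) would forfeit the advantage on the ring.

**Forward transition invariants.** Podelski and Rybalchenko [20] extend pairs at the other end. They require that $\mathcal T(x,y)\ge0$ and $y\to y'$ imply $\mathcal T(x,y')\ge0$. Theorems 1–4 hold for termination under this convention too.

For the lower bounds, define $u$ and $v$ with $w$ in place of $\tilde w$, and replace the factor $u^2$ in (10) by $v^2$. The proof of Lemma 1 then applies with the two arguments exchanged. For the upper bound, apply Lemma 3 to the sets $D(y)=\{x\in\mathcal X:\mathcal T(x,y)<0\}$. Each transition $y\to y'$ has $D(y')\subseteq D(y)$ and $y\in D(y)\setminus D(y')$.

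**The convex relaxation.** To obtain a convex program, [17] strengthens (4) to $\mathcal T(x,y)\ge\tau\,\mathcal T(x',y)$. All its case studies take $\tau=1$, that is,
$$\mathcal T(x,y)\ge\mathcal T(x',y)\quad\text{for all }x\to x'\text{ and all }y.\tag{15}$$
This strengthening can raise the required degree from four to an exponential.

**Theorem 7 (Cost of Convexity).** *Let $\mathcal X_0=\mathcal X$ be a compact subset of a Euclidean space. Let $\mathcal T$ be a polynomial closure certificate for persistence that satisfies (15). Then some polynomial of degree at most $\deg\mathcal T$ induces a ranking preorder. In particular, for the system of Theorem 2 with specification (P) or (T), every such $\mathcal T$ has degree at least $2^{n-1}$.*

*Proof.* Take a probability measure $\nu$ with support $\mathcal X$, and put $R(x)=\int\mathcal T(x,y)\,d\nu(y)$. For $x\to x'$, the difference $R(x)-R(x')$ is the integral of the continuous nonnegative function $\mathcal T(x,\cdot)-\mathcal T(x',\cdot)$.

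If $x'\in F$, this function is positive at $x'$, by (3) and (9). So $R(x)>R(x')$ in that case. The proof of Theorem 2(1) uses only the induced preorder, and hence applies to $R$. ∎

## 6 Case Study: A Chebyshev Cascade

For safety, the exponential advantage survives the convex relaxation, even for a polynomial map on a box.

Let $C(r)=2r^2-1$ and $\mathcal X=[0,1]\times[-1,1]^{n+1}$. Define
$$f(\mu,z_0,z_1,\dots,z_n)=\big(1,\ z_0,\ \mu C(z_0),\ \dots,\ \mu C(z_{n-1})\big).$$
Let $\Gamma\subseteq\mathcal X$ be the set on which $z_i=C(z_{i-1})$ for $i=1,\dots,n$. Put
$$\mathcal X_0=\Gamma\cap\{\mu=0,\ z_n\ge\tfrac12\},\qquad\mathcal X_u=\Gamma\cap\{z_n\le-\tfrac12\}.$$
As before, a tilde marks the coordinates of the second argument.

**Theorem 8 (SOS Separation).** *The quadratic $\mathcal T(x,y)=-16^n(z_0-\tilde z_0)^2$ satisfies (3) and (15) with equality. It satisfies (5) with $\xi=1$, by an SOS proof of degree four. Every barrier certificate for this system obeys bounds 1–3 of Theorem 2.*

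*Proof.* The map $f$ preserves $z_0$, which gives the first claim.

Put $d_i=z_i-\tilde z_i$. The equations of $\Gamma$ give $d_i=2(z_{i-1}+\tilde z_{i-1})d_{i-1}$. Hence, modulo quadratic multiples of those equations,
$$16d_{i-1}^2-d_i^2=8d_{i-1}^2(1-z_{i-1}^2)+8d_{i-1}^2(1-\tilde z_{i-1}^2)+4d_{i-1}^4.$$
We also have
$$d_n^2-1=(d_n-1)^2+2\big(z_n-\tfrac12\big)+2\big(-\tilde z_n-\tfrac12\big).$$
Multiply the $i$th identity by $16^{n-i}$, sum over $i$, and add the last identity. The left side is $16^nd_0^2-1=-\mathcal T-1$. The right side is an SOS combination of the constraints of $\mathcal X_0\times\mathcal X_u$, of degree four.

Now let $c_k=\cos(k\pi/2^n)$ for $0\le k\le2^n$. The $n$th iterate of $C$ maps $c_k$ to $(-1)^k$. Put $p(c)=(1,c,0,\dots,0)$. For even $k$, the state $p(c_k)$ is the successor of an initial state. For odd $k$, it reaches $\mathcal X_u$ in $n$ steps.

So for any barrier certificate, the set $E=\{c\in[-1,1]:\mathcal B(p(c))\le0\}$ contains every $c_k$ with $k$ even. It omits the $2^{n-1}$ points $c_k$ with $k$ odd. The three counting arguments of Theorem 2 apply unchanged. ∎

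A semidefinite program of size polynomial in $n$ thus certifies this system, while the SOS program for a polynomial barrier certificate is infeasible at every degree below $2^{n-1}$.

## 7 Conclusion

For circuits, and for robust ReLU certificates, removing the second state from a closure certificate has polynomial cost exactly when satisfiability has polynomial-size circuits. A complexity assumption is therefore unavoidable in those settings, since an unconditional superpolynomial separation would prove $\mathsf P\ne\mathsf{NP}$. For semialgebraic templates the cost can be exponential, with no assumption.

Theorem 7 shows that the usual convex relaxation can discard this advantage for persistence. A natural next problem is to find a convex search procedure that finds certificates such as (10).
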